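# An Asymptotic Gordon Inequality for the t-Product and the Hoffman Constant of Gaussian Tensor Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor randomized Kaczmarz methods solve linear feasibility problems under the t-product at a rate governed by a Hoffman constant. The Fourier transform does not determine this constant, because entrywise inequalities couple all frequencies. We analyze it for $m\times l\times n$ Gaussian tensors, when the numbers $m_=$ and $m_\le$ of equality and inequality slices grow in proportion to $l$ and $\log n=o(l)$. Let $\theta$ be the limit of $(m_=+m_\le/2)/l$. If $\theta<1$, then with high probability every right-hand side is feasible, and the worst Hoffman constant is $(1+o(1))/((1-\sqrt\theta)\sqrt{ln})$. If $\theta>1$, we find the exact feasibility threshold for independent random right-hand sides, and show that the Hoffman constant is $O(1/\sqrt{ln})$ strictly inside the feasible phase. In both cases the method TRK-L needs $O(m\log(1/\epsilon))$ iterations, independently of $n$. The formula for the worst constant fails when $l=o(\log n)$. The main tool is a version of Gordon's inequality for the t-product, with the same leading terms as for unstructured matrices. To prove it, we show that Gordon's inequality holds for complex Gaussian matrices and arbitrary sets, up to an error $o(\sqrt{m+l})$.

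## 1 Introduction

The t-product of Kilmer and Martin [15] represents a multichannel convolution as multiplication by a third-order tensor. A tensor with $mln$ entries acts as an $mn\times ln$ matrix, and the Fourier transform makes this action cheap. For linear equations, the same transform splits the problem into $n$ small ones. This underlies the Kaczmarz method of Ma and Molitor [18]; see [19, 29] for recent methods for tensor equations. Entrywise inequalities do not split. We ask whether a typical tensor system of inequalities is nevertheless as often solvable, and as well conditioned, as an unstructured system of the same size.

### 1.1 Randomized Kaczmarz for tensor linear constraints

Leventhal and Lewis [17] extended the randomized Kaczmarz method of Strohmer and Vershynin [27] to inequalities, with a rate given by Hoffman's error bound [14]. Zhang, Haddock and Needell [31] did the same for the tensor system

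$$\mathcal A_{i::}*\mathcal X\le\mathcal B_{i::}\quad(i\in I_\le),\qquad \mathcal A_{i::}*\mathcal X=\mathcal B_{i::}\quad(i\in I_=),\tag{1}$$

where $\mathcal A\in\mathbb R^{m\times l\times n}$. They introduced the method TRK-L for (1), and a variant TRK-LB for equations with bounds on the variables. Their rates involve a tensor Hoffman constant $\gamma$, which they prove finite by compactness. They observe fast convergence on Gaussian tensors, but give no estimate of $\gamma$. General characterizations of Hoffman constants [23] do not show how $\gamma$ depends on the tube length $n$.

### 1.2 Gaussian systems and Gordon's inequality

For $n=1$, feasibility thresholds go back to Wendel [30] and Gardner [12]. Gordon's comparison inequality [13] yields both thresholds and bounds on condition numbers; see [2, 3, 26]. Two obstacles arise for the t-product.

First, almost all Fourier slices of a real Gaussian tensor are complex Gaussian matrices. The covariance inequality behind Gordon's theorem is false for these; see [4, Chapter 6] for background on the real and complex cases. We know of no earlier substitute that keeps the leading constants and applies to arbitrary sets.

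Second, there are about $n/2$ independent slices, and a solution may distribute its energy among them in a way that depends on $\mathcal A$. Comparison theorems for several real blocks appear in [1, 9]. The version in [1] loses a factor $2^k$ in probability for $k$ blocks, while we allow $n$ to be almost exponential in $l$.

Restricted isometry estimates for circulant and block diagonal matrices [11, 16] lose constants and logarithms, so they cannot locate a threshold. Universality for structured matrices with random signs has been proved for strongly convex regression problems [10], which does not give exact feasibility or a uniform error bound.

### 1.3 Contributions

Let $\mathcal A$ have independent $N(0,1)$ entries, and put $m_==|I_=|$ and $m_\le=|I_\le|$. Our asymptotic results assume

$$l\to\infty,\qquad \frac{m_=}{l}\to\alpha_=,\qquad \frac{m_\le}{l}\to\alpha_\le,\qquad 0<\alpha_=+\alpha_\le<\infty,\qquad \log n=o(l).\tag{R}$$

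Write $\theta=\alpha_=+\alpha_\le/2$, and let $\gamma^*$ be the supremum of the Hoffman constant over all right-hand sides.

- **The Hoffman constant.** If $\theta<1$, then $\sqrt{ln}\,\gamma^*\to1/(1-\sqrt\theta)$ in probability (Theorem 5.3). If $l=o(\log n)$ instead, then $\sqrt{ln}\,\gamma^*\to\infty$ (Theorem 5.5).
- **The feasibility threshold.** Suppose $\theta>1$, and the right-hand side, or its slack at a planted point, has independent square-integrable entries that are identically distributed within each constraint type. An explicit scalar $\kappa$ then decides feasibility whenever $\kappa\ne1$, and feasible systems have $\gamma=O(1/\sqrt{ln})$ with high probability (Theorem 5.4). Theorem 5.2 is a nonasymptotic version for any fixed right-hand side.
- **Convergence.** In these cases TRK-L needs $O(m\log(1/\epsilon))$ iterations. We also obtain an explicit rate for TRK-LB when there are enough equations and tight bounds to determine a planted solution (Theorem 6.1).

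The case $n=1$ is included in (R). The limiting constant and the threshold are therefore those of an unstructured $mn\times ln$ Gaussian matrix.

These results follow from a Gordon inequality for the t-product with entrywise constraints (Theorem 4.3). Theorem 3.2 removes the first obstacle above by comparing complex and real Gaussian matrices, with no convexity assumption. Lemma 4.2 removes the second.

### 1.4 Organization

Section 2 fixes notation and lists the Gaussian facts we use. Section 3 compares complex and real matrices, and Section 4 proves the inequality for the t-product. Section 5 treats feasibility and the Hoffman constant. Section 6 derives convergence rates, and Section 7 concludes.

## 2 Preliminaries

System (1) splits over the lateral slices of $\mathcal X$, and its Hoffman constant is the largest of theirs. We therefore consider one lateral slice. Put

$$M=mn,\qquad N=ln,\qquad D=m+l.$$

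Multiplication by $\mathcal A$ is the linear map $A:\mathbb R^{l\times n}\to\mathbb R^{m\times n}$ given by

$$(Ax)_{i,t}=\sum_{j=1}^l\sum_{s\in\mathbb Z_n}\mathcal A_{i,j,t-s}\,x_{j,s}.$$

We identify these spaces with $\mathbb R^N$ and $\mathbb R^M$. Throughout, $\mathcal A$ is standard Gaussian. Then $A^T$ is also multiplication by a standard Gaussian tensor. Norms are Euclidean or operator norms, $d$ denotes distance, and $C$ denotes absolute constants.

Let $c:\mathbb R^M\to\mathbb R^M$ take positive parts on the inequality rows and leave the equality rows unchanged. Let $U$ be the cone of vectors that are nonnegative on the inequality rows. Then

$$\|c(z)\|=\max\{\langle u,z\rangle:u\in U,\ \|u\|\le1\}.\tag{2}$$

The feasible region is $\Omega=\{x:c(Ax-b)=0\}$. The *Hoffman constant* $\gamma(b)$ is the least number such that

$$d(x,\Omega)\le\gamma(b)\,\|c(Ax-b)\|\quad\text{for all }x.$$

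We set $\gamma(b)=\infty$ if $\Omega$ is empty, and $\gamma^*=\sup_b\gamma(b)$.

**Fourier blocks.** A standard complex Gaussian matrix has independent $N(0,1)$ real and imaginary parts. We view $\mathbb C^l$ as $\mathbb R^{2l}$, with the real inner product.

For $0\le\omega\le n/2$, let $H^l_\omega\subset\mathbb R^{l\times n}$ consist of the arrays whose tubes contain only the frequencies $\pm\omega$. Write $x_\omega$ for the orthogonal projection of $x$ onto this space. Put $d_\omega=1$ if $\omega\in\{0,n/2\}$ and $d_\omega=2$ otherwise. Every diagonal entry of the projection equals $d_\omega/n$.

The Fourier transform identifies $H^l_\omega$ isometrically with $\mathbb R^l$ or $\mathbb C^l$, and

$$(Ax)_\omega=\sqrt{n/d_\omega}\;G_\omega x_\omega.\tag{3}$$

Here the $G_\omega$ are independent standard $m\times l$ Gaussian matrices. They are real when $d_\omega=1$ and complex when $d_\omega=2$.

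**Gaussian facts.** We use four standard results.

**(G1)** An $L$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $L^2$. Each event $\{\pm(f-\mathbb Ef)\ge\sqrt2L\tau\}$ has probability at most $e^{-\tau^2}$.

**(G2)** Let $G,g,h$ be independent real standard Gaussians. For every nonempty set $E$ of pairs $(x,z)$ with $\|x\|=1$,

$$\mathbb E\inf_{E}\|Gx-z\|\ \ge\ \mathbb E\inf_{E}\big(\|g-z\|-\langle h,x\rangle\big).$$

This is Gordon's theorem [13] for the processes $\langle u,Gx-z\rangle+\zeta$ and $\langle u,g-z\rangle-\langle h,x\rangle$, where $\|u\|=1$ and $\zeta\sim N(0,1)$ is independent of $G$.

**(G3)** If $\eta$ has density $f$ with respect to a standard Gaussian measure, it can be coupled with a standard Gaussian $g$ so that $\mathbb E\|\eta-g\|^2\le2\,\mathbb E\log f(\eta)$. This is Talagrand's inequality [28].

**(G4)** Let $y\sim N(0,\sigma^2I)$. Let the function $\phi$ and the vector field $V$ be smooth and bounded, with bounded derivatives, and suppose $\operatorname{div}V=0$. Integration by parts gives

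$$\mathbb E\,\phi\,\langle y,V\rangle=\sigma^2\,\mathbb E\langle\nabla\phi,V\rangle,\qquad \mathbb E\langle y,V\rangle^2=\sigma^2\,\mathbb E\|V\|^2+\sigma^4\,\mathbb E\operatorname{tr}\big((\nabla V)^2\big).$$

The second identity is the second-order Stein formula; see [6].

## 3 A Comparison of Complex and Real Gaussian Matrices

Let $J$ be multiplication by $\mathrm i$ on $\mathbb C^l=\mathbb R^{2l}$. It is orthogonal and antisymmetric. The covariances of the complex and real models differ only through the numbers $\langle x,Jx'\rangle$.

We first show that a random linear perturbation makes these numbers small under any Gibbs measure. This is in the spirit of Panchenko's synchronization theorem for vector spin glasses [22], where a perturbation forces overlap matrices to be symmetric. The proof below is direct and dimension free.

**Lemma 3.1.** *Let $\mu$ be a nonzero, finitely supported positive measure on the unit ball of $\mathbb R^{2l}$. Let $y\sim N(0,\sigma^2I)$ with $\sigma>1$. Given $y$, draw $x,x'$ independently from the probability measure $\mu_y(dx)\propto e^{\langle y,x\rangle}\mu(dx)$. Then*

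$$\mathbb E\langle x,Jx'\rangle^2\le\frac{11}{\log\sigma}.$$

*Proof.* Let $F(y)=\log\int e^{\langle y,x\rangle}\mu(dx)$. The mean and covariance of $\mu_y$ are $a=\nabla F$ and $\Sigma=\nabla^2F$. Put

$$V=Ja,\qquad S_1=\operatorname{tr}(\Sigma J\Sigma J^T)\ge0,\qquad S_2=\langle V,\Sigma V\rangle\ge0.$$

Since $\langle a,V\rangle=0$,

$$\langle x,Jx'\rangle=\langle x-a,J(x'-a)\rangle+\langle x-a,V\rangle-\langle x'-a,V\rangle.$$

Given $y$, the three terms are centered and uncorrelated. The quantity to be bounded is therefore $\mathbb E(S_1+2S_2)$.

We have $\nabla V=J\Sigma$. Thus $\operatorname{div}V=0$ and $\operatorname{tr}((\nabla V)^2)=-S_1$. As $\|V\|\le1$, the second identity in (G4) gives $\mathbb E\langle y,V\rangle^2+\sigma^4\mathbb ES_1\le\sigma^2$. Hence

$$\mathbb ES_1\le\sigma^{-2},\qquad\mathbb E|\langle y,V\rangle|\le\sigma.\tag{4}$$

To bound $S_2$, fix $t>0$ and define

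$$\phi(y)=F(y+tV(y))-F(y),\qquad a_t=(\nabla F)(y+tV(y)).$$

Convexity of $F$ gives $\phi\ge t\langle a,V\rangle=0$, and $\phi\le t$ because $F$ is 1-Lipschitz. The density of $\mu_{y+tV}$ with respect to $\mu_y$ is $e^{t\langle V,x\rangle-\phi}\le e^t$. By Jensen's inequality,

$$\|\Sigma^{1/2}J(a_t-a)\|^2\le e^t\int\|\Sigma^{1/2}J(x-a)\|^2\,\mu_y(dx)=e^tS_1.$$

Differentiating $\phi$ in the direction $V$, we obtain

$$\begin{aligned}\langle\nabla\phi,V\rangle&=\langle a_t,V+tJ\Sigma V\rangle\\&=\langle a_t,V\rangle-tS_2-t\langle J(a_t-a),\Sigma V\rangle\\&\le1-tS_2+t\sqrt{e^tS_1S_2}\\&\le1-\tfrac t2S_2+\tfrac t2e^tS_1.\end{aligned}$$

By (G4) and (4), the left side has expectation at least $-t/\sigma$. Therefore

$$\mathbb ES_2\le\frac2t+\frac{e^t}{\sigma^2}+\frac2\sigma.$$

With $t=\log\sigma$, we get $\mathbb E(S_1+2S_2)\le\sigma^{-2}+4/\log\sigma+6/\sigma\le11/\log\sigma$. ∎

**Theorem 3.2.** *Let $G$ be a standard complex $m\times l$ Gaussian matrix, and $\tilde G$ a standard real $2m\times2l$ Gaussian matrix. Let $T$ be a nonempty subset of the unit ball of $\mathbb C^l$. For $x\in T$, let $\Phi_x:\mathbb C^m\to\mathbb R$ be 1-Lipschitz, with $\inf_x\Phi_x(0)>-\infty$. Then*

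$$\Big|\mathbb E\inf_{x\in T}\Phi_x(Gx)-\mathbb E\inf_{x\in T}\Phi_x(\tilde Gx)\Big|\le\varepsilon_D:=\frac{C\sqrt D}{(\log D)^{1/5}}.$$

*Proof.* Both matrices have expected norm at most $C\sqrt D$, so we may assume that $D$ is large. Put

$$\Lambda=(\log D)^{1/4},\qquad\beta=\Lambda\sqrt D,\qquad\sigma=\sqrt D.$$

Assign each $x\in T$ to a point $v$ within distance $1/\Lambda$, in a net of the unit ball with at most $(3\Lambda)^{2l}$ points. Discard the unused points. Let $\Psi_v$ be the infimum of the functions $\Phi_x$ assigned to $v$. It is 1-Lipschitz, and

$$\Big|\inf_x\Phi_x(Gx)-\min_v\Psi_v(Gv)\Big|\le\|G\|/\Lambda.$$

The same holds for $\tilde G$. By mollification, we may assume that each $\Psi_v$ is smooth with bounded derivatives.

We interpolate a soft minimum, as in [8], after adding an independent field $y\sim N(0,\sigma^2I)$. For $Z=(Z_v)_v$, let

$$f(Z)=-\frac1\beta\log\sum_v\exp\big(\langle y,v\rangle-\beta\Psi_v(Z_v)\big),$$

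and let $\pi_v$ be the normalized weights in this sum. Then

$$\Big|f(Z)-\min_v\Psi_v(Z_v)\Big|\le\frac{2l\log(3\Lambda)+\|y\|}{\beta}.$$

The right side has expectation at most $C\sqrt D\log(3\Lambda)/\Lambda$.

For $v\ne w$, the mixed Hessian of $f$ in $(Z_v,Z_w)$ is $\beta\pi_v\pi_w\nabla\Psi_v\nabla\Psi_w^T$. In real coordinates,

$$\mathbb E(Gv)(Gw)^T-\mathbb E(\tilde Gv)(\tilde Gw)^T=\langle v,Jw\rangle J',$$

where $J'$ is multiplication by $\mathrm i$ on $\mathbb C^m$. This difference vanishes when $v=w$, so the diagonal Hessian blocks play no role.

Take $G$ and $\tilde G$ independent, and set $Z_v(s)=\sqrt s\,Gv+\sqrt{1-s}\,\tilde Gv$. Gaussian integration by parts gives

$$\Big|\frac d{ds}\mathbb Ef(Z(s))\Big|\le\frac\beta2\,\mathbb E\sum_{v,w}\pi_v\pi_w|\langle v,Jw\rangle|\le\frac\beta2\sqrt{\frac{11}{\log\sigma}}.$$

The last step is Lemma 3.1, applied conditionally on $Z(s)$ with $\mu(\{v\})=e^{-\beta\Psi_v(Z_v(s))}$.

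Integrating over $s\in[0,1]$, the total error is at most

$$C\sqrt D\left(\frac{\log(3\Lambda)}{\Lambda}+\frac{\Lambda}{\sqrt{\log D}}\right),$$

which has the required form. ∎

The choice $\Phi_x(z)=\sup_{\|u\|\le1}(\langle u,z\rangle+\psi(x,u))$ shows that Gaussian min–max estimates transfer from real to complex matrices, with error $\varepsilon_D$.

## 4 A Gordon Inequality for the t-Product

Adding the errors of Theorem 3.2 over all frequencies would lose too much. We instead restate the comparison in terms of hitting probabilities. In this form the error at a frequency is proportional to the norm carried by that frequency.

**Lemma 4.1.** *Let $G$ be a standard real or complex $m\times l$ Gaussian matrix. Let $g$ and $h$ be independent standard Gaussian vectors in its target and its domain. For $\tau>0$, put $\delta=\varepsilon_D+4\tau$ and*

$$\Gamma=\{(x,z):z=Gx\},\qquad\Gamma'=\big\{(x,z):\big\|z-\|x\|g\big\|\le\langle h,x\rangle+\delta\|x\|\big\}.$$

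*Then every $\sigma$-compact set $E$ satisfies*

$$\mathbb P(\Gamma\cap E\ne\emptyset)\le\mathbb P(\Gamma'\cap E\ne\emptyset)+e^{-\tau^2}.$$

*Proof.* Both random sets are cones, and their only point with $x=0$ is the origin. We may therefore assume that $E$ is nonempty and that $\|x\|=1$ on $E$. Set

$$Y=\inf_E\|Gx-z\|,\qquad Y'=\inf_E\big(\|g-z\|-\langle h,x\rangle\big).$$

We have $\mathbb EY'\le\mathbb EY+\varepsilon_D$. In the real case this follows from (G2). In the complex case, first apply Theorem 3.2 with $\Phi_x(w)=\inf\{\|w-z\|:(x,z)\in E\}$, and then (G2).

If $\mathbb P(Y=0)\le e^{-\tau^2}$, the claim holds. Otherwise (G1) gives $\mathbb EY\le\sqrt2\tau$. Since $Y'$ is $\sqrt2$-Lipschitz, we then have $Y'<\delta$ with probability at least $1-e^{-\tau^2}$. On that event $\Gamma'$ meets $E$, so the right side of the claim is at least one. ∎

Call $q=(q_\omega)$ a *filter* if $q_\omega\ge0$ and $\sum_\omega q_\omega^2=1$. For a standard Gaussian $h\in\mathbb R^{l\times n}$, define

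$$h^q=\sum_\omega q_\omega\sqrt{n/d_\omega}\;h_\omega.$$

For fixed $q$, every entry of $h^q$ is $N(0,1)$, although the entries are correlated.

A *box* is a product of nonempty closed intervals, which may be unbounded or single points. For a box $Q$, put

$$\rho(Q)=\big(\mathbb E\,d(g,Q)^2\big)^{1/2},\qquad\psi_Q(x)=\sup_{z\in Q}\langle z,x\rangle,$$

where $g$ is standard Gaussian. The function $d(\cdot,Q)^2$ is a sum over entries, so $\mathbb E\,d(h^q,Q)^2=\rho(Q)^2$ for each fixed filter. The next lemma allows the filter to depend on $h$. Its proof uses Marton's idea of sequential coupling [20].

**Lemma 4.2.** *For every box $Q\subset\mathbb R^{l\times n}$ and $\tau>0$, with probability at least $1-2e^{-\tau^2}$,*

$$\sup_q|d(h^q,Q)-\rho(Q)|\le C\sqrt n\,\big(\sqrt{\log(nD)}+\tau\big).$$

*The same holds in $\mathbb R^{m\times n}$.*

*Proof.* It suffices to show that every measurable choice $q=q(h)$ satisfies

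$$\big|\,\|d(h^q,Q)\|_{L^2}-\rho(Q)\big|\le C\sqrt{n\log(nD)}.\tag{5}$$

Indeed, $\max_qd(h^q,Q)$ and $\min_qd(h^q,Q)$ are $\sqrt n$-Lipschitz in $h$. Applying (5) to a maximizer and a minimizer, and then both parts of (G1), proves the lemma.

*Step 1: rounding.* Round the numbers $q_\omega^2$ to adjacent multiples of $1/N$, keeping their sum equal to one. Each $q_\omega$ changes by at most $N^{-1/2}$. Thus $h^q$ changes by at most $\sqrt{n/N}\,\|h\|$, which has $L^2$ norm $\sqrt n$. We may assume that $q$ is rounded.

*Step 2: revealing the frequencies.* List the $r\le n$ frequencies as $\omega_1,\dots,\omega_r$ so that $w_k=q_{\omega_k}^2$ is nonincreasing, breaking ties by index. Put

$$\xi_k=(\omega_k,w_k),\qquad\eta_k=h_{\omega_k}.$$

Each label $\xi_k$ takes at most $L=n(N+1)$ values. Reveal $\xi_1,\eta_1,\xi_2,\eta_2,\dots$ in this order.

Let $\pi_k$ be the conditional probability of the observed label $\xi_k$, given everything before it. Let $f_k$ be the conditional density of $\eta_k$ given everything before it, evaluated at $\eta_k$. This density is taken with respect to the standard Gaussian measure on $H^l_{\omega_k}$.

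Fix values of the first $k$ labels. The joint measure of these values and $(\eta_1,\dots,\eta_k)$ is dominated by the law of $k$ specified independent Gaussian components of $h$. Its density with respect to that law is therefore at most one. By the chain rule,

$$\sum_{j\le k}\log f_j\le\sum_{j\le k}\log(1/\pi_j)\qquad(1\le k\le r).$$

Multiply by $w_k-w_{k+1}\ge0$, where $w_{r+1}=0$, and sum over $k$. Using $\sum_kw_k=1$ and $\log s\le s$, we get

$$\sum_kw_k\log f_k\le\sum_kw_k\log\frac1{\pi_k}\le\log(rL)+\sum_k\frac1{rL\pi_k}.$$

Since $\mathbb E(1/\pi_k)\le L$, it follows that

$$\mathbb E\sum_kw_k\log f_k\le\log(rL)+1.\tag{6}$$

*Step 3: coupling.* At step $k$, apply (G3) conditionally on everything revealed before $\eta_k$, using fresh randomness for the coupling. This produces $g_k\in H^l_{\omega_k}$ that is standard Gaussian given that history and $g_1,\dots,g_{k-1}$. Define

$$z=\sum_k\sqrt{w_kn/d_{\omega_k}}\;g_k.$$

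Different frequencies are orthogonal, and $w_k$ is known before $\eta_k$ is revealed. Hence (G3) and (6) give

$$\mathbb E\|h^q-z\|^2\le2n\,\mathbb E\sum_kw_k\log f_k\le Cn\log(nD).$$

Fix one entry of $z$, and let $z_k$ be its $k$th partial sum. The increment $z_k-z_{k-1}$ is conditionally $N(0,w_k)$. For real $s$, the sequence

$$\exp\Big(\mathrm isz_k+\frac{s^2}2\sum_{j\le k}w_j\Big)$$

is therefore a bounded martingale. Since $\sum_kw_k=1$, the entry is exactly $N(0,1)$. Thus $\mathbb E\,d(z,Q)^2=\rho(Q)^2$, and the triangle inequality in $L^2$ gives (5). ∎

For a sufficiently large absolute constant $C$, set

$$\Delta=C\sqrt n\left(\frac{\sqrt D}{(\log D)^{1/5}}+\sqrt{\log(nD)}\right).$$

Then $\Delta\ge1$, and $\Delta=o(\sqrt N)$ under (R).

**Theorem 4.3.** *Let $K\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ be fixed boxes. With probability at least $1-(nD)^{-7}$, every unit vector $x$ satisfies*

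$$d(Ax,Q)+\psi_K(x)\ge\rho(Q)-\rho(K)-\Delta.\tag{7}$$

*Proof.* Consider the closed set

$$E=\{(x,z):\|x\|=1,\ d(z,Q)+\psi_K(x)\le\rho(Q)-\rho(K)-\Delta\}.$$

We bound the probability that the graph of $A$ meets $E$. Take $\tau^2=10\log(nD)$, and let $g\in\mathbb R^M$ and $h\in\mathbb R^N$ be independent standard Gaussians.

By (3), the graph of $A$ is the product of the graphs of the $G_\omega$, with outputs scaled by $\sqrt{n/d_\omega}$. Replace these factors one at a time by the equally scaled sets $\Gamma'$ of Lemma 4.1, built from $g_\omega$ and $h_\omega$.

At each replacement, condition on the other factors. The pairs $(x_\omega,z_\omega)$ that those factors can complete to a point of $E$ form a fixed $\sigma$-compact set. By Lemma 4.1, the hitting probability drops by at most $e^{-\tau^2}$.

Up to an error $ne^{-\tau^2}$, it remains to bound the probability that some $(x,z)\in E$ satisfies

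$$e_\omega:=\Big\|z_\omega-\|x_\omega\|\sqrt{n/d_\omega}\,g_\omega\Big\|\le\sqrt{n/d_\omega}\,\langle h_\omega,x_\omega\rangle+\sqrt n\,\delta\|x_\omega\|\quad\text{for all }\omega.$$

For such a pair, let $q_\omega=\|x_\omega\|$, and choose a filter $q'$ with $\sum_\omega q'_\omega e_\omega=\|e\|$. Multiplying by $q'_\omega$ and summing gives

$$\|z-g^q\|\le\langle h^{q'},x\rangle+\sqrt n\,\delta\le\psi_K(x)+d(h^{q'},K)+\sqrt n\,\delta.$$

Consequently,

$$d(z,Q)+\psi_K(x)\ge d(g^q,Q)-d(h^{q'},K)-\sqrt n\,\delta.$$

By Lemma 4.2, outside an event of probability $4e^{-\tau^2}$, the right side exceeds $\rho(Q)-\rho(K)-\Delta$ for all filters $q,q'$. This contradicts $(x,z)\in E$. The total failure probability is at most $(n+4)e^{-\tau^2}\le(nD)^{-7}$. ∎

## 5 Feasibility and the Hoffman Constant

We begin with a standard dual description of $\gamma^*$; compare [23].

**Lemma 5.1.** *We have $1/\gamma^*=\min\{\|A^Tu\|:u\in U,\ \|u\|=1\}$.*

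*Proof.* Suppose $\Omega\ne\emptyset$, and let $y$ be the projection of $x$ onto $\Omega$. The optimality conditions give $u\in U$ with $x-y=A^Tu$ and $\langle u,Ay-b\rangle=0$. By (2),

$$d(x,\Omega)^2=\|A^Tu\|^2=\langle u,Ax-b\rangle\le\|u\|\,\|c(Ax-b)\|.\tag{8}$$

If the minimum in the lemma is positive, Farkas' lemma makes every $b$ feasible. Then (8) bounds $\gamma^*$ by the reciprocal of the minimum.

Conversely, take a unit vector $u\in U$ and put $b=-u$. The residual at $x=0$ has norm one, and every feasible $y$ has $\langle A^Tu,y\rangle\le-1$. Thus $\gamma(b)\ge1/\|A^Tu\|$. ∎

For a fixed $b\in\mathbb R^M$ and a standard Gaussian $g$, define

$$\varrho(\lambda)=\big(\mathbb E\|c(g-\lambda b)\|^2\big)^{1/2},\qquad\varrho_*=\inf_{\lambda\ge0}\varrho(\lambda).$$

The function $\varrho^2$ is a sum of one-dimensional integrals, and $\varrho(0)^2=n(m_=+m_\le/2)$. The next theorem compares $\varrho$ with $\sqrt N$.

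**Theorem 5.2.** *Fix $b$ and $0<\lambda_0<\lambda_1$. Each of the following holds with probability at least $1-(nD)^{-3}$.*

*(a) $1/\gamma^*\ge\sqrt N-\varrho(0)-\Delta$.*

*(b) Every $x$ satisfies $\|c(Ax-b)\|\ge(\varrho_*-\sqrt N-2\Delta)\|x\|$.*

*(c) If $\varrho(\lambda_1)<\sqrt N-\Delta$, then $\Omega\ne\emptyset$. If also $\varrho(\lambda_0)>\sqrt N+\Delta$, then*

$$\gamma(b)\le\frac{1+\lambda_1/\lambda_0}{\sqrt N-\varrho(\lambda_1)-\Delta}.$$

*Proof.* The set $Q_\lambda=\{z:c(z-\lambda b)=0\}$ is a box. It satisfies $d(z,Q_\lambda)=\|c(z-\lambda b)\|$ and $\rho(Q_\lambda)=\varrho(\lambda)$. For $u\in U$ we have $\psi_{Q_\lambda}(u)=\lambda\langle u,b\rangle$.

Apply Theorem 4.3 to $A$ with $(K,Q)=(\{0\},Q_\lambda)$, and to $A^T$ with $(K,Q)=(Q_\lambda,\{0\})$. For fixed $\lambda\ge0$, each of the following fails with probability at most $(nD)^{-7}$:

$$\|c(Ax-\lambda b)\|\ge\varrho(\lambda)-\sqrt N-\Delta\qquad\text{for all unit }x,\tag{9}$$

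$$\|A^Tu\|+\lambda\langle u,b\rangle\ge\big(\sqrt N-\varrho(\lambda)-\Delta\big)\|u\|\qquad\text{for all }u\in U.\tag{10}$$

(a) Use (10) with $\lambda=0$, and Lemma 5.1.

(b) By scaling, we need $\|c(Ax-\lambda b)\|\ge\varrho_*-\sqrt N-2\Delta$ for all unit $x$ and all $\lambda>0$. Let $\nu=\|c(-b)\|$. By (2),

$$\|c(Ax-\lambda'b)\|\le\|c(Ax-\lambda b)\|+(\lambda'-\lambda)\nu\qquad(\lambda'\ge\lambda).\tag{11}$$

Suppose $\nu=0$. By (11), the events obtained from (9) by replacing $\varrho(\lambda)$ with $\varrho_*$ decrease as $\lambda$ grows. Their intersection therefore has probability at least $1-(nD)^{-7}$.

Suppose $\nu>0$. Apply (9) at the points $k\Delta/\nu$, for $1\le k\le(nD)^3$. By (11), the required bound follows for every $\lambda\le(nD)^3\Delta/\nu$. Since $\mathbb E\|A\|_F^2=MN\le(nD)^2/4$, we have $\|A\|\le(nD)^3/2$ except with probability $(nD)^{-4}$. For larger $\lambda$ this gives

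$$\|c(Ax-\lambda b)\|\ge\lambda\nu-\|A\|\ge(nD)^3/2\ge\sqrt M\ge\varrho_*.$$

The total failure probability is at most $2(nD)^{-4}\le(nD)^{-3}$.

(c) By (2), the minimax theorem and (10) at $\lambda_1$,

$$\min_{\|x\|\le1/\lambda_1}\|c(Ax-b)\|=\max_{u\in U,\ \|u\|\le1}\Big(-\frac{\|A^Tu\|}{\lambda_1}-\langle u,b\rangle\Big)=0.$$

So $\Omega$ contains a point of norm at most $1/\lambda_1$. Under the second hypothesis, (9) at $\lambda_0$ shows that $\Omega$ has no point of norm $1/\lambda_0$. Being convex, $\Omega$ lies inside the ball of that radius.

We finish as in Robinson's error bound [24]. The multiplier $u$ in (8) satisfies

$$\langle u,b\rangle=\langle A^Tu,y\rangle\le\|A^Tu\|/\lambda_0.$$

Thus (10) gives $(\sqrt N-\varrho(\lambda_1)-\Delta)\|u\|\le(1+\lambda_1/\lambda_0)\|A^Tu\|$. Substituting this into (8) proves the bound. ∎

Part (a) is asymptotically exact.

**Theorem 5.3.** *Assume (R) and $\theta<1$. Then, in probability,*

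$$\sqrt{ln}\;\gamma^*\longrightarrow\frac1{1-\sqrt\theta}.$$

*In particular, with probability tending to one, every right-hand side is feasible.*

*Proof.* The upper bound is Theorem 5.2(a). For the lower bound, we use multipliers that are constant along tubes.

Let $W=G_0^T/\sqrt l$, and define $c$ and $U$ on $\mathbb R^m$ as before. By Lemma 5.1 and (3), it suffices to find $u\in U\subset\mathbb R^m$ with $\|Wu\|/\|u\|$ arbitrarily close to $1-\sqrt\theta$. If $\alpha_\le=0$, the smallest singular value of the equality columns of $W$ tends to $1-\sqrt\theta$ [25], and we are done.

If $\alpha_\le>0$, we use approximate message passing, as Montanari and Richard [21] did for nonnegative principal components. Start from $u^0=\sqrt{l/m}\,\mathbf 1$ and $v^{-1}=0$, and set

$$v^t=Wu^t+\sqrt\theta\,v^{t-1},\qquad w^{t+1}=u^t-W^Tv^t,\qquad u^{t+1}=\theta^{-1/2}c(w^{t+1})\in U.$$

This is the standard iteration with nonlinearities $v\mapsto-v$ and $w\mapsto\theta^{-1/2}c(w)$, whose Onsager coefficients are $-1$ and $\sqrt\theta$.

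The state evolution theorem ([5]; [7, Theorem 1]) gives the following for any fixed number of steps. Empirical averages of pseudo-Lipschitz functions of the entries of $(v^t)_t$, or of $(w^t)_t$, converge in probability to their values on centered Gaussian sequences. The limiting covariance of $(v^s,v^t)$ is $\lim\langle u^s,u^t\rangle/l$, and that of $(w^{s+1},w^{t+1})$ is $\lim\langle v^s,v^t\rangle/l$.

By induction, all limiting variances equal one. Let $r_t=\lim\langle v^t,v^{t-1}\rangle/l$, and let $\zeta,\zeta'$ be standard normal variables with correlation $r_t$. Since $\mathbb E\zeta_+\zeta'=r_t/2$,

$$r_{t+1}=\frac{\alpha_=r_t+\alpha_\le\mathbb E\zeta_+\zeta'_+}{\theta}=r_t+\frac{\alpha_\le}\theta\,\mathbb E\,\zeta_+(-\zeta')_+.$$

The last expectation is continuous in $r_t$ and positive for $r_t<1$. Hence $r_t\to1$. Finally, $Wu^t=v^t-\sqrt\theta\,v^{t-1}$, so

$$\frac{\|Wu^t\|^2}{\|u^t\|^2}\longrightarrow1+\theta-2\sqrt\theta\,r_t.$$

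As $t\to\infty$, this limit tends to $(1-\sqrt\theta)^2$. ∎

When $\theta>1$, feasibility depends on the right-hand side. We consider

$$b=Ax^\star+s,\tag{12}$$

where $x^\star$ is arbitrary and $s$ is independent of $\mathcal A$. The entries of $s$ are independent. They are distributed as $\xi_=$ on equality rows and as $\xi_\le$ on inequality rows, where both laws are fixed and have finite second moments. Taking $x^\star=0$ gives an independent random right-hand side. With an independent $\zeta\sim N(0,1)$, define

$$R(\lambda)=\alpha_=\,\mathbb E(\zeta-\lambda\xi_=)^2+\alpha_\le\,\mathbb E(\zeta-\lambda\xi_\le)_+^2,\qquad\kappa=\inf_{\lambda\ge0}R(\lambda).$$

**Theorem 5.4.** *Assume (R), (12), $\theta>1$ and $\kappa\ne1$. There is a constant $C_0$, depending only on $\alpha_=,\alpha_\le$ and the two laws, such that the following hold with probability tending to one.*

*(a) If $\kappa<1$, then $\Omega\ne\emptyset$.*

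*(b) If $\kappa>1$, then $\Omega\subset\{x^\star\}$.*

*(c) In either case, if $\Omega\ne\emptyset$, then $\gamma(b)\le C_0/\sqrt{ln}$.*

*Proof.* Translate so that $x^\star=0$, and apply Theorem 5.2 conditionally on $s$. By the law of large numbers, $\varrho(\lambda)^2/N\to R(\lambda)$ in probability for each real $\lambda$. Also $R(0)=\theta>1$.

If $\kappa<1$, choose $0<\lambda_0<\lambda_1$ with $R(\lambda_0)>1>R(\lambda_1)$. Theorem 5.2(c) gives (a) and (c).

If $\kappa>1$, then (b) and (c) follow from Theorem 5.2(b), once we know that $\varrho_*^2/N\ge\kappa-o(1)$ in probability. When $R(\lambda)\to\infty$ as $\lambda\to\infty$, this holds because convex functions that converge pointwise converge locally uniformly, and their minimizers stay bounded.

Otherwise $\alpha_=\xi_==0$ and $\alpha_\le\xi_\le\ge0$ almost surely, and $\kappa=\alpha_=+\frac12\alpha_\le\mathbb P(\xi_\le=0)$. For every $\lambda$, each equality row contributes at least $1$ to $\varrho(\lambda)^2$. Each inequality row with zero slack contributes $1/2$. This gives the required bound. ∎

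Two examples illustrate the formula. If the entries of $s$ are centered and nonzero, then $\kappa=\theta$. Together with Theorem 5.3, this places the threshold at $m_=+m_\le/2=l$. If a solution is planted with half-normal slack, as in the experiments of [31], then $\kappa=\alpha_=$. In that model $\gamma=O(1/\sqrt{ln})$ whenever $\alpha_=\ne1$ and $\theta\ne1$.

The last result of this section shows that the restriction on $n$ has the right order.

**Theorem 5.5.** *If $n\to\infty$ and $l=o(\log n)$, then $\sqrt{ln}\,\gamma^*\to\infty$ in probability, for any $m\ge1$ and any partition of the slices.*

*Proof.* Fix $k\ge2$. For an integer $1\le a\le n/(2k)$, let $u^a$ vanish outside the first tube, where it equals the Fejér kernel

$$u^a(t)=\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)e^{2\pi\mathrm ijat/n}\ge0.$$

Then $u^a\in U$. Frequency zero carries a fraction $3k/(2k^2+1)\le3/(2k)$ of its squared norm. The rest lies on $F_a=\{a,2a,\dots,(k-1)a\}$.

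Each $F_a$ meets fewer than $k^2$ of these sets. We can therefore choose at least $\lfloor n/(2k)\rfloor/k^2$ disjoint ones. Call $a$ good if, for every $\omega\in F_a$, all real coordinates of the first row of $G_\omega$ are at most $k^{-1/2}$ in absolute value. This has probability at least $e^{-C_kl}=n^{-o(1)}$, where $C_k$ depends only on $k$. By independence, a good $a$ exists with probability tending to one.

Let $g_0$ be the first row of $G_0$. For a good $a$, Lemma 5.1 and (3) give

$$\frac1{N(\gamma^*)^2}\le\frac{\|A^Tu^a\|^2}{N\|u^a\|^2}\le\frac3{2k}\cdot\frac{\|g_0\|^2}l+\frac1k.$$

The right side has mean $5/(2k)$, and $k$ is arbitrary. ∎

## 6 Convergence of TRK-L and TRK-LB

Let $A_i$ be the map given by the $i$th row slice. The method TRK-L of [31] samples $i$ with probability $p_i=\|\mathcal A_{i::}\|_F^2/\|\mathcal A\|_F^2$. With the step size that optimizes the bound in [31], its update is

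$$x^{k+1}=x^k-\frac{A_i^T\,c(Ax^k-b)_i}{\|A_i\|^2}.$$

For the problem $Ax=b$, $x\le\tilde b$, the method TRK-LB makes the same update and then takes the entrywise minimum with $\tilde b$. In that case $\Omega$ includes the bounds.

**Theorem 6.1.** *Assume (R). With probability tending to one over the data, for every starting point and every $k\ge1$,*

$$\mathbb E\big[d(x^{k+1},\Omega)^2\mid x^k\big]\le\Big(1-\frac{\chi-o(1)}m\Big)\,d(x^k,\Omega)^2$$

*in each of the following cases.*

*(a) For TRK-L with $\theta<1$, simultaneously for all $b$, with $\chi=(1-\sqrt\theta)^2$.*

*(b) For TRK-L under the hypotheses of Theorem 5.4, whenever $\Omega\ne\emptyset$, with $\chi=C_0^{-2}$.*

*(c) For TRK-LB with $b=Ax^\star$, where $x^\star\le\tilde b$ are deterministic, the fraction of tight bounds at $x^\star$ tends to $\varphi$, and $\alpha_=>1-\varphi/2$. Here $\Omega=\{x^\star\}$ and*

$$\chi=\big(\sqrt{\alpha_=}-\sqrt{1-\varphi/2}\big)^2.$$

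*Proof.* We recall the one-step estimate of [31]. Let $y\in\Omega$ and $r_i=c(Ax^k-b)_i$. Then $\langle x^k-y,A_i^Tr_i\rangle\ge\|r_i\|^2$, so

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\|r_i\|^2/\|A_i\|^2.$$

Projection onto the bounds preserves this inequality.

By (3), $\|A_i\|^2$ is the maximum over $\omega$ of $n/d_\omega$ times the squared norm of row $i$ of $G_\omega$. Since $\log(mn)=o(l)$, concentration gives $\|A_i\|^2=(1+o(1))N$ and $p_i=(1+o(1))/m$, uniformly in $i$. Therefore

$$\mathbb E\big[d(x^{k+1},\Omega)^2\mid x^k\big]\le d(x^k,\Omega)^2-\frac{1-o(1)}{mN}\,\|c(Ax^k-b)\|^2.$$

Parts (a) and (b) now follow from Theorems 5.3 and 5.4.

For (c), let $K$ be the box whose factors are $[0,\infty)$ at the $N_0$ tight coordinates and $\{0\}$ elsewhere. Then $\rho(K)^2=N-N_0/2$, and $\psi_K(x-x^\star)=0$ whenever $x\le\tilde b$. Theorem 4.3 with $Q=\{0\}$ gives

$$\|Ax-b\|\ge\big(\sqrt M-\sqrt{N-N_0/2}-\Delta\big)\|x-x^\star\|\qquad\text{for all }x\le\tilde b.$$

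Every iterate with $k\ge1$ satisfies the bounds, so (c) follows. ∎

**Implications for the running time.** In cases (a) and (b), TRK-L reduces the expected squared distance by a factor $\epsilon$ in $O(m\log(1/\epsilon))$ iterations. If the iterate is stored in the Fourier domain, an iteration transforms only one residual tube and costs $O(ln+n\log n)=O(ln)$. After the initial Fourier transforms, the total cost is $O(mln\log(1/\epsilon))$ per lateral slice. For each digit of accuracy, this is linear in the number of entries of $\mathcal A$.

## 7 Conclusions

In the proportional regime with $\log n=o(l)$, Gaussian t-product systems have the same feasibility threshold as unstructured Gaussian systems. When $\theta<1$, they also have the same limiting worst-case Hoffman constant. Away from the critical cases, the guarantees of [31] therefore become rates that do not depend on the tube length.

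Several questions remain. The relative error $(\log D)^{-1/5}$ in Theorem 3.2 decays too slowly to give useful numbers at small sizes. For $\theta>1$ we have bounded the Hoffman constant without identifying its limit. The critical cases $\theta=1$ and $\kappa=1$, and non-Gaussian tensors, are not covered.
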